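# Admissible censuses of the scale-resolved local dimension: binomial law, finite-window bound, and sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian moment field of a point distribution defines a local dimension, the number of normalized covariance eigenvalues above $1/2$. In $\mathbb R^3$ its four values are read as cluster, filament, wall and field. We ask which volume fractions of these classes can occur, and we answer in every dimension $d$.

First, a binomial law: if each label is recorded at the local centroid, the dimension stochastically dominates the number of heads in $d$ fair coin tosses. This holds at every scale for every configuration without macroscopic voids, with an explicit error in a finite window. In $\mathbb R^3$, walls and field together fill at least half of space, and clusters at most one eighth. If labels are recorded at the kernel centre and the spectrum is at most $\Lambda$, the same law holds with success probability $1/(2\Lambda-1)$.

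Second, a converse: every distribution allowed by these inequalities is a limit of censuses of periodic point sets.

Third, the mechanism: a comparison between the ordered Hessian eigenvalues of a convex function and uniform order statistics. It gives the optimal weak-type bound for each eigenvalue.

**Keywords:** spatial point processes; local dimension; volume fractions; stochastic domination; quasiconvexity; order statistics.

## 1 Introduction

### 1.1 The census question

Mwanza Lubukayi and Kabanga Ntolo [1] label a catalog by the spectrum of its Gaussian-weighted local covariance, and summarize the result by the share of each class. Such a census is read as a property of the data. But the covariance field is the Hessian of a single convex potential, so the labels at different places cannot be chosen independently. Can a configuration that fills space be labelled "filament" almost everywhere? More generally, which censuses are possible?

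Existing calculations start from a model. Hessian signature fractions are known for Gaussian random fields [3, 4], and the sequel [2] derives sampling laws for the trace of the local covariance under Poisson hypotheses. We determine the constraints that hold without a model.

### 1.2 This paper

The earlier work we draw on comes from analysis. The minors of a Hessian have averages fixed by boundary data [5]. Šverák [6] proved that the determinant, restricted to positive definite matrices and extended by zero, is quasiconvex on symmetric matrices. Faraco and Zhong [7] did the same for elementary symmetric functions on their Gårding cones. Lin [8] proved convexity of the level sets of general inverse $\sigma_k$ equations, and Fang and Ma [9] developed the underlying theory of root sequences. Our envelope argument follows the pattern of Bedford and Taylor [10].

For $d\le3$, the integral inequalities needed for the binomial law can be extracted from [6, 7], although we have not found this consequence stated. In general, the relevant polynomials are not real-rooted and do not define Gårding cones. Our contributions are the following.

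1. **Binomial law** (Theorem 3.1). Closed-form bounds hold for every cumulative class fraction, for each individual catalog.
2. **Completeness** (Theorem 3.2). There are no other constraints on the census.
3. **Envelope inequality** (Theorem 5.1). Every increasing sequence of non-negative thresholds defines a quasiconvex function on symmetric matrices.
4. **Order-statistic bound** (Theorem 6.1). The whole ordered spectrum of a convex Hessian is controlled by $d$ independent uniform variables.

## 2 The moment field and its two censuses

### 2.1 Classical identities

Let $\lambda$ be a positive Radon measure on $\mathbb R^d$ of at most polynomial growth, not carried by a hyperplane. A point set is identified with its counting measure. Fix $\sigma>0$ and put

$$
L(x)=\int e^{-|x-y|^2/2\sigma^2}\lambda(dy),\qquad \Phi(x)=\tfrac12|x|^2+\sigma^2\log L(x).
$$

Let $\mu(x)$ and $\sigma^2S(x)$ be the mean and covariance of the probability measure proportional to $e^{-|x-y|^2/2\sigma^2}\lambda(dy)$. The Tweedie–Miyasawa identities [1, Proposition 2.1] read

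$$
\nabla\Phi=\mu,\qquad D^2\Phi=S\succ0. \tag{1}
$$

In particular, $\mu$ is injective and has Jacobian $\det S$. Write $s_1\le\dots\le s_d$ for the eigenvalues of $S$. For $0<\theta<1$, set

$$
m_\theta(x)=\#\{i:s_i(x)>\theta\}.
$$

The local dimension of [1] at scale $\sigma$ is $m_{1/2}$.

### 2.2 Windows and censuses

A label computed at $x$ can be recorded at the kernel centre $x$. It can also be recorded at $\mu(x)$, the centroid about which the covariance is taken. For the ball $B=B_R$ centred at the origin and a Borel set $E\subset\mathbb R^d$, define

$$
\operatorname{loc}_R(E)=\frac{|E\cap B|}{|B|},\qquad \operatorname{cen}_R(E)=\frac{|\mu(E)\cap B|}{|B|}.
$$

The distributions of $m_\theta$ under these measures are the **location census** and the **centroid census**. The finite-window error will depend only on

$$
\delta=\frac1R\Big(\operatorname{osc}_{\overline B}\,\sigma^2\log L\Big)^{1/2}.
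$$

Suppose that a catalog has $n$ points and comes within distance $h$ of every point of $\overline B$. Then $e^{-h^2/2\sigma^2}\le L\le n$ there, so

$$
\delta\le R^{-1}\sqrt{h^2/2+\sigma^2\log n}. \tag{2}
$$

More generally, $\delta\to0$ as $R\to\infty$ for any point set with polynomial growth and $\operatorname{dist}(x,\operatorname{supp}\lambda)=o(|x|)$. By the ergodic theorem, this includes almost every non-empty realization of a stationary point process of finite intensity.

If $\lambda$ is periodic with cell $Q$, then $\mu$ descends to a diffeomorphism of the torus. For periodic $E$, the two fractions converge to the probabilities

$$
\operatorname{loc}(E)=\frac{|E\cap Q|}{|Q|},\qquad \operatorname{cen}(E)=\frac1{|Q|}\int_{E\cap Q}\det S. \tag{3}
$$

## 3 The binomial law

Write $b_k(p)=\mathbb P\{\operatorname{Bin}(d,p)\ge k\}$.

**Theorem 3.1 (Binomial law).** Let $1\le k\le d$ and $0<\theta<1$.

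(i) Without further assumptions,

$$
\operatorname{cen}_R\{m_\theta\ge k\}\ \ge\ b_k(1-\theta)-7d\delta .
$$

(ii) If $s_d\le\Lambda$ on $\overline B$, where $\Lambda>1$, then

$$
\operatorname{loc}_R\{m_\theta\ge k\}\ \ge\ b_k\Big(\frac{1-\theta}{\Lambda-\theta}\Big)-\frac{7d\delta}{\sqrt{\Lambda-1}} .
$$

(iii) For every $u>1$, the $k$-th largest eigenvalue satisfies

$$
\operatorname{loc}_R\{s_{d-k+1}\ge u\}\ \le\ b_k(1/u)+7d\delta .
$$

Let $\mathcal D(p)$ be the polytope of probability distributions $\nu$ on $\{0,\dots,d\}$ such that $\nu\{k,\dots,d\}\ge b_k(p)$ for all $k$.

**Theorem 3.2 (Completeness).** Fix $\sigma>0$, $0<\theta<1$ and $\Lambda,u>1$.

(i) The closure of the set of centroid censuses of periodic point sets is $\mathcal D(1-\theta)$.

(ii) The closure of the set of location censuses of periodic point sets with $s_d\le\Lambda$ everywhere is $\mathcal D\big((1-\theta)/(\Lambda-\theta)\big)$.

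(iii) Along a suitable sequence of periodic point sets, $\operatorname{loc}\{s_{d-k+1}\ge u\}\to b_k(1/u)$ for all $k$ simultaneously.

The proofs are in Sections 6 and 7. For $d=3$ and $\theta=1/2$, the optimal lower bounds are as follows.

| Census | Filament, wall or field | Wall or field | Field |
|---|---|---|---|
| Centroid | $7/8$ | $1/2$ | $1/8$ |
| Location, $\Lambda=2$ | $19/27$ | $7/27$ | $1/27$ |

**Corollary 3.3 (Distribution-free tail).** For an almost surely non-empty stationary point process of finite intensity, at any fixed location and scale,

$$
\mathbb P\{s_{d-k+1}\ge u\}\le b_k(1/u),\qquad u>1.
$$

**Proof.** Take expectations in Theorem 3.1(iii), with the error replaced by $\min(1,7d\delta)$, and let $R\to\infty$. ∎

The averages of the minors, with Markov's inequality, give only $\binom dk u^{-k}$. For the middle eigenvalue in $\mathbb R^3$ at $u=2$, that bound is $3/4$, whereas the optimal value is $1/2$.

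**Corollary 3.4 (Bounded contrast).** Suppose that $\lambda$ has density between $\rho_b>0$ and $K\rho_b$, with $K>1$. Then Theorem 3.1(ii) applies at every scale with $\Lambda=(1+\sqrt{2\log K})^2$ and $\delta\le\sigma\sqrt{\log K}/R$.

**Proof.** The bound on $\delta$ is immediate. For a unit vector $e$, the weighted law of $Z=e\cdot(y-x)/\sigma$ has density at most $K$ times the standard normal density. Its relative entropy is therefore at most $\log K$. It is also at least $\frac12(v-1-\log v)$, where $v=\mathbb EZ^2$, because the Gaussian maximizes entropy at fixed second moment. If $v=(1+t)^2$ with $t>0$, this gives $t^2\le2\log K$. Finally, $e^TSe\le v$. ∎

## 4 A convex set attached to order statistics

For $r_1<\dots<r_d$, define monic polynomials by

$$
f_0=1,\qquad f_j(t)=j\int_{r_j}^t f_{j-1}.
$$

Let $U_{(1)}\le\dots\le U_{(d)}$ be the order statistics of $d$ independent uniform variables on $[0,1]$. Put

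$$
G(r)=\mathbb P\{U_{(j)}>r_j\text{ for all }j\}.
$$

If $r_1\ge0$ and $t>r_d$, the iterated integral $f_d(t)$ is $d!$ times the volume of $\{t_1<\dots<t_d<t,\ t_j>r_j\ \forall j\}$. Hence

$$
f_d(t)=t^dG(r/t). \tag{4}
$$

Let $P_j$ be the polarization of $f_j$: the unique symmetric polynomial in $j$ variables, affine in each, with $P_j(t,\dots,t)=f_j(t)$. Since $f_j'=jf_{j-1}$, we have $\partial_jP_j=P_{j-1}$. Set

$$
\mathcal K_d=\mathcal K_d(r)=\{\kappa\in\mathbb R^d:\ P_j(\kappa_1,\dots,\kappa_j)>0,\ 1\le j\le d\}.
$$

This open set contains $(t,\dots,t)$ for every $t>r_d$.

**Lemma 4.1 (Lin's convexity theorem).** The set $\mathcal K_d$ is convex, symmetric under permutations, and stable under increasing any coordinate. Moreover, $P_d=0$ on $\partial\mathcal K_d$.

This is a form of [8, Theorems 1.1 and 1.2]. Appendix A gives a complete proof of the form used here.

**Lemma 4.2 (Two pointwise bounds).** Suppose that $r_1\ge0$ and that $\kappa\in\mathcal K_d$ has $\kappa_1\le\dots\le\kappa_d$. Then

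$$
\kappa_j>r_j\ \text{ for all }j,\qquad 0<P_d(\kappa)\le\kappa_1\cdots\kappa_d .
$$

**Proof.** If $\kappa_j\le r_j$, we can raise the first $j$ coordinates to $r_j$ and remain in $\mathcal K_d$. This contradicts $f_j(r_j)=0$.

Next, $P_j(\kappa_1,\dots,\kappa_{j-1},r_1)\le0$. Otherwise this point would belong to $\mathcal K_j$, all of whose coordinates exceed $r_1$ by symmetry. Since $\partial_jP_j=P_{j-1}$, it follows that

$$
P_j\le(\kappa_j-r_1)P_{j-1}\le\kappa_jP_{j-1}
$$

at $\kappa$. Iterating gives the upper bound. ∎

## 5 The envelope inequality

Assume $0\le r_1<\dots<r_d$. For a symmetric matrix $A$, let $P(A)$ be $P_d$ evaluated at its eigenvalues. This is a constant plus a linear combination of minors of $A$.

Let $\mathcal M$ be the open set of symmetric matrices whose eigenvalue vector lies in $\mathcal K_d$. A convex symmetric set of eigenvalues defines a convex set of matrices [11], so $\mathcal M$ is convex. By Lemmas 4.1 and 4.2, it consists of positive definite matrices and is stable under adding positive semidefinite ones. Also, $P=0$ on $\partial\mathcal M$.

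**Theorem 5.1 (Envelope inequality).** Let $\alpha>r_d$. Suppose that $\Psi\in C^2(\mathbb R^d)$ equals $q(x)=\frac\alpha2|x|^2+c$ outside a ball $B$. Then

$$
\int_B (P\mathbf 1_{\mathcal M})(D^2\Psi)\ \ge\ f_d(\alpha)\,|B|. \tag{5}
$$

**Proof.** Call a convex function $v$ on $\mathbb R^d$ *admissible* if its Alexandrov Hessian lies in $\overline{\mathcal M}$ almost everywhere. We use the standard differentiation theory of convex functions [12, Chapter 6].

The singular part of the distributional Hessian of $v$ is positive semidefinite. Hence admissibility is equivalent to $D^2(v*\eta)\in\overline{\mathcal M}$ everywhere, for every mollifier $\eta$. It is therefore preserved by averages of translates and by locally uniform limits. It is also preserved by maxima, since the Hessian of $\max(v,w)$ is almost everywhere that of $v$ or that of $w$.

**Step 1 (the envelope).** Let $\mathcal A$ be the class of admissible functions below $\Psi$. It contains $q-C$, where $C=\sup(q-\Psi)\ge0$. Put $W=\sup\mathcal A$. Taking finite maxima and using a countable dense set of points, we obtain $W$ as the locally uniform limit of an increasing sequence in $\mathcal A$. Thus $W\in\mathcal A$.

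**Step 2 (far field).** Choose $\varepsilon>0$ with $\alpha-2\varepsilon>r_d$. If $x_0\notin B$ and $\varepsilon\operatorname{dist}(x_0,B)^2\ge C$, then $q-\varepsilon|\cdot-x_0|^2$ belongs to $\mathcal A$. Hence $W=q$ outside a bounded set.

**Step 3 (regularity).** Choose $N$ with $D^2\Psi\preceq NI$. For each vector $z$, the function

$$
x\longmapsto\tfrac12\big[W(x+z)+W(x-z)\big]-\tfrac N2|z|^2
$$

belongs to $\mathcal A$, so it is at most $W$. Thus $W$ is both convex and semiconcave, and $\nabla W$ is Lipschitz.

**Step 4 (pointwise comparison).** On $\{W=\Psi\}$ the gradients agree, so the Hessians agree almost everywhere. Since $D^2W\in\overline{\mathcal M}$ and $P$ vanishes on $\partial\mathcal M$, we have $P(D^2W)=(P\mathbf 1_{\mathcal M})(D^2\Psi)$ almost everywhere on this set.

Now suppose that $W(x_0)<\Psi(x_0)$ and that $W$ has a second-order Taylor polynomial $T$ at $x_0$, with Hessian $H\in\mathcal M$. Choose $\varepsilon>0$ with $H-2\varepsilon I\in\mathcal M$, and set

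$$
w=T-\varepsilon|\cdot-x_0|^2+\tfrac12\varepsilon t^2 .
$$

For small $t>0$, we have $w<\Psi$ on $\overline B(x_0,t)$ and $w<W$ on its boundary. Replacing $W$ by $\max(W,w)$ in that ball gives a member of $\mathcal A$ that exceeds $W$ at $x_0$. This is impossible.

Therefore $D^2W\in\partial\mathcal M$ almost everywhere on $\{W<\Psi\}$, and $P(D^2W)=0$ there. In both cases,

$$
P(D^2W)\le(P\mathbf 1_{\mathcal M})(D^2\Psi)\quad\text{almost everywhere.}
$$

**Step 5 (integration).** Take a ball $B'\supset B$ so large that $W=q$ near its boundary. The integral of a minor of the derivative of a Lipschitz map depends only on the boundary values of the map [5]. Applying this to $\nabla W$ gives

$$
f_d(\alpha)|B'|=\int_{B'}P(D^2W)\le\int_B(P\mathbf 1_{\mathcal M})(D^2\Psi)+f_d(\alpha)|B'\setminus B| .
$$

This is (5). ∎

Suppose in addition that $D^2\Psi\succ0$, with eigenvalues $a_1\le\dots\le a_d$. Lemma 4.2 bounds the integrand of (5) by $\det D^2\Psi\cdot\mathbf 1\{a_j>r_j\ \forall j\}$. The change of variables $y=\nabla\Psi(x)$ and (4) then give

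$$
\big|\nabla\Psi\big(\{x\in B:a_j(x)>r_j\ \forall j\}\big)\big|\ \ge\ \alpha^dG(r/\alpha)\,|B|. \tag{6}
$$

## 6 Order statistics in a finite window

**Theorem 6.1 (Order-statistic bound).** Let $B=B_R$ and $\Psi\in C^2(\overline B)$. Suppose that $D^2\Psi$ has eigenvalues $0<a_1\le\dots\le a_d$, and that

$$
\operatorname{osc}_{\overline B}\big(\Psi-\tfrac12|x|^2\big)\le\delta^2R^2 .
$$

For $0\le r_1\le\dots\le r_d\le1$, set

$$
E=\{x\in B:a_j>r_j\ \forall j\},\qquad E^*=\{x\in B:1/a_{d+1-j}>r_j\ \forall j\}.
$$

Then

$$
\frac{|\nabla\Psi(E)\cap B|}{|B|}\ge G(r)-7d\delta,\qquad \frac{|E^*|}{|B|}\ge G(r)-7d\delta. \tag{7}
$$

**Proof.** Rescale to $R=1$. We may assume $0<\delta<1/7$ and $r_d<1$: the case $\delta=0$ follows by a limit, and the other cases are trivial. Increasing the thresholds slightly and using the continuity of $G$, we may also assume that they are strictly increasing. After adding a constant, $0\le\Psi-\frac12|x|^2\le\delta^2$.

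**Step 1 (gluing to a quadratic).** Put

$$
\alpha=1+2\delta,\qquad q(x)=\tfrac12|x|^2+\delta(|x|^2-1)+2\delta^2 .
$$

Then $q-\Psi\ge\delta^2$ on $\partial B_1$, and $q-\Psi\le-\delta^2$ on $B_{1-3\delta}$. Choose a smooth convex function $g$ equal to $\max(t,0)$ for $|t|\ge\delta^2/2$. Define $\widetilde\Psi=\Psi+g(q-\Psi)$ in $B_1$ and $\widetilde\Psi=q$ outside. This function is $C^2$ and equals $\Psi$ on $B_{1-3\delta}$. In $B_1$,

$$
D^2\widetilde\Psi=(1-g')D^2\Psi+g'\alpha I+g''\,\nabla(q-\Psi)\nabla(q-\Psi)^T\succ0 .
$$

Thus $\nabla\widetilde\Psi$ is a diffeomorphism of $\mathbb R^d$ that maps $B_1$ onto $B_\alpha$. Define $\widetilde E,\widetilde E^*\subset B_1$ from $\widetilde\Psi$ as in the statement.

**Step 2 (first inequality).** By (6) and the monotonicity of $G$,

$$
|\nabla\widetilde\Psi(\widetilde E)|\ge\alpha^dG(r)|B_1| .
$$

For $|y|<1-5\delta$, consider $\Psi(x)-y\cdot x+\frac12|y|^2$ on the ball $|x-y|\le2\delta$. It is at most $\delta^2$ at the centre and at least $2\delta^2$ on the boundary. It has an interior minimum, so $y=\nabla\Psi(x)$ for some $x\in B_{1-3\delta}$. Consequently,

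$$
\nabla\widetilde\Psi(\widetilde E)\cap B_{1-5\delta}\subset\nabla\Psi(E)\cap B_1 .
$$

Since $|B_\alpha\setminus B_{1-5\delta}|\le7d\delta\,\alpha^d|B_1|$, the first fraction in (7) is at least $\alpha^d(G(r)-7d\delta)$. It is also non-negative, which proves the claim.

**Step 3 (second inequality).** The Legendre transform of $\widetilde\Psi$ is $C^2$. Outside $B_\alpha$ it equals $|y|^2/(2\alpha)$ plus a constant. Its gradient is the inverse of $\nabla\widetilde\Psi$, and its Hessian at $\nabla\widetilde\Psi(x)$ is $D^2\widetilde\Psi(x)^{-1}$.

If $\alpha r_d<1$, apply (6) to this transform on $B_\alpha$, with $1/\alpha$ in place of $\alpha$. We obtain

$$
|\widetilde E^*|\ge G(\alpha r)|B_1| .
$$

The same bound is trivial if $\alpha r_d\ge1$. Conditioning on $U_{(d)}\le1/\alpha$ shows that

$$
G(r)\le G(\alpha r)+1-\alpha^{-d}\le G(\alpha r)+2d\delta .
$$

Discarding the shell $B_1\setminus B_{1-3\delta}$ costs at most $3d\delta|B_1|$ more. ∎

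**Proof of Theorem 3.1.** For (i), apply the first inequality of (7) to $\Phi$, using (1). Take $r_j=0$ for $j\le d-k$ and $r_j=\theta$ for $j>d-k$. The event is $\{m_\theta\ge k\}$, and $G(r)=b_k(1-\theta)$.

For (ii), we may assume $s_d<\Lambda$, by increasing $\Lambda$ slightly and passing to the limit. Set

$$
\Psi=\frac{\frac\Lambda2|x|^2-\Phi}{\Lambda-1} .
$$

Its oscillation parameter is $\delta/\sqrt{\Lambda-1}$. Its reciprocal Hessian eigenvalues are $(\Lambda-1)/(\Lambda-s_j)$, in increasing order. The $j$-th exceeds $t=(\Lambda-1)/(\Lambda-\theta)$ exactly when $s_j>\theta$. Apply the second inequality of (7) with $r_j=0$ for $j\le d-k$ and $r_j=t$ otherwise. Then $G(r)=b_k(1-t)$, as required.

For (iii), apply the second inequality to $\Phi$, with $r_j=0$ for $j<k$ and $r_j=1/u$ otherwise. The event is $\{s_{d-k+1}<u\}$, and $G(r)=1-b_k(1/u)$. ∎

## 7 Realizing every admissible census

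We first show that periodic point sets can imitate any smooth periodic positive definite Hessian of mean $I$. By scaling, take $\sigma=1$.

**Lemma 7.1 (Realization).** Let $\Psi$ be smooth, with $D^2\Psi\succ0$ and $\Psi-\frac12|x|^2$ periodic under $\mathbb Z^d$. For each $\varepsilon>0$, there are $N>0$ and an $N\mathbb Z^d$-periodic point set such that

$$
\sup_x\|S(Nx)-D^2\Psi(x)\|<\varepsilon .
$$

**Proof.** The Legendre transform $\Psi^*$ is smooth, and $\Psi^*-\frac12|y|^2$ is periodic. Hence $D^2\Psi^*\succeq cI$ for some $c>0$, and its third derivatives are bounded. Consider the periodic intensity

$$
\lambda_N(dy)=\exp\big(\tfrac12|y|^2-N^2\Psi^*(y/N)\big)\,dy .
$$

Put $\xi=\nabla\Psi(x)$ and $y=N\xi+z$. At the kernel centre $Nx$, the weighted density of $z$ is proportional to

$$
\exp\Big(-N^2\big[\Psi^*(\xi+z/N)-\Psi^*(\xi)-\nabla\Psi^*(\xi)\cdot z/N\big]\Big).
$$

The exponent equals $-\frac12z^TD^2\Psi^*(\xi)z+O(|z|^3/N)$ and is at most $-c|z|^2/2$. By dominated convergence, the covariance tends uniformly in $x$ to $D^2\Psi^*(\xi)^{-1}=D^2\Psi(x)$.

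Fix a large $N$. Approximate the normalized restriction of $\lambda_N$ to one cell weakly by empirical measures of distinct points, and extend these periodically. The periodized Gaussian moment kernels are jointly continuous on the torus, so the moments converge uniformly. Multiplying a measure by a constant does not change $S$, which finishes the proof. ∎

**Proof of Theorem 3.2.** Theorem 3.1, with $R\to\infty$, gives one inclusion in (i) and (ii). For the other, let $\nu\in\mathcal D(p)$, with $p$ as in the statement.

**Step 1 (a binomial potential).** For $\Lambda'>1$, put $p'=(1-\theta)/(\Lambda'-\theta)$. Let $\psi''$ be $1$-periodic, equal to $\Lambda'$ on $[0,p')$ and to $\theta$ on $[p',1)$. Its mean is $1$, so we can take $\psi(t)-t^2/2$ periodic. Mollify $\psi$ at a small scale and set $\Psi_0(x)=\sum_i\psi(x_i)$.

The unit cube splits into $2^d$ boxes. Outside thin transition layers, $D^2\Psi_0$ is constant and diagonal on each box, with $j$ entries equal to $\Lambda'$ and the others equal to $\theta$. Up to these layers, the type $j$ has law $\operatorname{Bin}(d,p')$ under volume. Under the weight $\det D^2\Psi_0$, it has law $\operatorname{Bin}(d,p'\Lambda')$.

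In case (i), take $\Lambda'$ large, so that $p'\Lambda'$ is close to $1-\theta=p$. In case (ii), take $\Lambda'<\Lambda$ close to $\Lambda$, so that $p'$ is close to $p$.

**Step 2 (raising the labels).** Since $\nu$ dominates $\operatorname{Bin}(d,p)$, the quantile coupling provides transition probabilities $\pi(j,l)$, supported on $l\ge j$, that carry $\operatorname{Bin}(d,p)$ to $\nu$. Cut each box of type $j$ into slabs of relative volumes $\pi(j,l)$.

In each non-empty slab, choose a smooth cutoff $\chi$ with compact support in its interior. Take $\chi=1$ on an inner box that avoids the transition layers and fills almost all the slab. Add to $\Psi_0$ the periodic extension of

$$
\tfrac12\varepsilon\,\chi(x)\sum_i\pm x_i^2 .
$$

Use exactly $l$ plus signs, including those of the $j$ coordinates with entry $\Lambda'$.

For small $\varepsilon$, the new Hessian is positive definite, and in case (ii) its spectrum is uniformly below $\Lambda$. On the inner box, exactly $l$ eigenvalues exceed $\theta$, and none equals $\theta$.

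**Step 3 (passing to points).** Apply Lemma 7.1 with accuracy smaller than all these margins. The labels on the rescaled inner boxes are the prescribed ones. Their weights in (3) are as close as we wish to those computed from $\Psi_0$. Choosing successively $\Lambda'$, the layer widths, the cutoffs, $\varepsilon$ and the accuracy, we obtain a census arbitrarily close to $\nu$.

For (iii), use Step 1 with the values $\varepsilon$ and $u+\varepsilon$ for $\psi''$. The larger value occupies a fraction $(1-\varepsilon)/u$. Apply Lemma 7.1 and let $\varepsilon\to0$. ∎

## 8 Limitations

The results concern volume. A census that counts catalog points has no constraint: one can place large, densely sampled cubes of dimensions $0,\dots,d$ far apart and assign them any proportions of the points. The SDSS field fraction of 7.8% in [1] counts galaxies, so it does not conflict with the bound $1/8$.

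We use the untruncated kernel at one scale. Truncation destroys identity (1), and the rule of [1] that selects a scale separately at each point is not covered. The error $7d\delta$ is not optimized, and by (2) it is small only for wide windows.

Sharpness is proved for a single threshold, which is what a census requires. We do not claim that (7) is sharp for every sequence $r$.

## 9 Conclusion

The possible volume censuses of the local dimension form, up to closure, an explicit polytope: the distributions that dominate a binomial law. For the threshold $1/2$ and labels recorded at centroids, the extremal law is that of $d$ fair coins, whatever the scale or the intensity. Space-filling data can therefore never be labelled filament almost everywhere in this census when $d\ge2$.

Two questions remain open: the optimal joint bound for several distinct thresholds, and the constraints that link the censuses of one configuration at different scales.

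## Appendix A. Proof of Lemma 4.1

Following an idea of Fang and Ma [9], we treat the roots as variables and first prove concavity of a quotient. All root sequences below are strictly increasing. A bar denotes one fixed convex combination of two objects, and inequalities between vectors are coordinatewise.

Note that $f_j>0$ on $(r_j,\infty)$ and, for $j\ge2$, $f_j<0$ on $[r_{j-1},r_j)$. Put $\phi_j=f_j/f_j'$ on $t>r_{j-1}$, with $r_0=-\infty$. Then

$$
\phi_1=t-r_1,\qquad \phi_j'=1-\phi_j/\phi_{j-1}\quad(j\ge2).
$$

**Step 1 (quotient concavity).** We claim that, for two pairs $(t,r)$ in the domain and any root sequence $\tilde r\le\bar r$,

$$
\phi_j(\bar t;\tilde r)\ge\overline{\phi_j(t;r)} . \tag{8}
$$

This is clear for $j=1$. Let $j\ge2$ and assume it for $j-1$.

For each pair, define $x(\tau)$ between $r_j$ and $t$ by $f_j(x(\tau);r)=e^\tau f_j(t;r)$, for $\tau\le0$. Then $y=\dot x=\phi_j(x;r)$ satisfies

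$$
\dot y=y-y^2/\phi_{j-1}(x;r),\qquad (x,y)\to(r_j,0)\ \text{ as }\tau\to-\infty .
$$

The denominator is positive. The map $(y,z)\mapsto y^2/z$ is convex and non-increasing in $z>0$, so the induction hypothesis gives

$$
\dot{\bar y}\le\bar y-\bar y^2/\phi_{j-1}(\bar x;\tilde r).
$$

Set $F(\tau)=f_j(\bar x(\tau);\tilde r)$. Since $f_j'(\bar x;\tilde r)>0$ and $f_j''=f_j'/\phi_{j-1}$, the last inequality says that $\ddot F\le\dot F$. Thus $\dot F-F$ is non-increasing. Its limit at $-\infty$ is $-f_j(\bar r_j;\tilde r)\le0$. Hence $\dot F(0)\le F(0)$, which is (8).

**Step 2 (fixing one coordinate).** Let $d\ge2$ and $c>r_1$. For $0\le j<d$, put

$$
g_j(t)=P_{j+1}(c,t,\dots,t)=f_{j+1}(t)+(c-t)f_j(t).
$$

Then $g_0=c-r_1$ and $g_j'=jg_{j-1}$. For $j\ge1$ and $t>r_j$, we have $g_j=f_jw_j$, where

$$
w_j=(j+1)\phi_{j+1}-t+c .
$$

By Step 1, $w_j$ is concave in $t$. It tends to $-\infty$ as $t\downarrow r_j$. It tends to $c-r_1>0$ as $t\to\infty$, because $f_j=t^j-jr_1t^{j-1}+\cdots$. So $w_j$ is non-decreasing and has a unique zero $\rho_j>r_j$, at which $w_j'>0$.

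It follows that $g_{j-1}(\rho_j)>0$, and hence $\rho_j>\rho_{j-1}$ for $j\ge2$. Thus $\rho=\rho(r,c)$ is a root sequence of length $d-1$, and $g_j=(c-r_1)f_j(\cdot\,;\rho)$. Polarizing gives

$$
P_{j+1}(c,\kappa_2,\dots,\kappa_{j+1};r)=(c-r_1)\,P_j(\kappa_2,\dots,\kappa_{j+1};\rho). \tag{9}
$$

Therefore $\kappa\in\mathcal K_d(r)$ if and only if $\kappa_1>r_1$ and $(\kappa_2,\dots,\kappa_d)\in\mathcal K_{d-1}(\rho(r,\kappa_1))$.

The epigraph of $\rho_j$ is $\{(t,r,c):t>r_j,\ w_j\ge0\}$. By (8), $\rho_j$ is convex in $(r,c)$, non-decreasing in $r$, and non-increasing in $c$.

**Step 3 (convexity and monotonicity).** We prove the following by induction on $d$. If two pairs satisfy $\kappa\in\mathcal K_d(r)$, and if $\tilde r\le\bar r$ and $\tilde\kappa\ge\bar\kappa$, then $\tilde\kappa\in\mathcal K_d(\tilde r)$.

The case $d=1$ is immediate. In general, $\tilde\kappa_1>\tilde r_1$, and Step 2 gives

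$$
\rho(\tilde r,\tilde\kappa_1)\le\overline{\rho(r,\kappa_1)} .
$$

The induction hypothesis applies to the remaining coordinates. Taking all the root sequences equal shows that $\mathcal K_d$ is convex and stable under increasing coordinates.

**Step 4 (boundary and symmetry).** Suppose that $P_j(\kappa_1,\dots,\kappa_j)\ge0$ for all $j\le d$. We claim that the inequalities with $j<d$ are strict.

For $d=1$ there is nothing to prove. For $d\ge2$, the equality $\kappa_1=r_1$ would give $P_2(\kappa_1,\kappa_2)=f_2(r_1)<0$. So $\kappa_1>r_1$, and the claim follows from (9) by induction.

Consequently, $P_d=0$ on $\partial\mathcal K_d$. The connected open set $\mathcal K_d$ is thus the component of $\{P_d>0\}$ that contains the diagonal points $(t,\dots,t)$ with $t>r_d$. Since $P_d$ is symmetric, so is $\mathcal K_d$. ∎
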